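# Determining How Many Auxiliary Samples Greedy Trees Need to Learn a Conditional Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The *condensité* method turns conditional density estimation into regression by pairing each observation with $M$ auxiliary responses. We ask whether greedy trees can solve the resulting task. When the response is uniformly distributed, as it is after a rank transformation, the regression function has no main effects. For independent data, this is known to make the sample complexity of greedy trees exponential in the dimension $d$. We show that the dependence between rows sharing an observation lowers this barrier, and we determine by how much. In a generic sparse model with binary covariates, CART needs $\exp(d^{1/(1+\lambda)+o(1)})$ observations, where $\lambda$ is explicit and of order $(M-1)h$ for bandwidth $h$. At polynomial sample sizes, consistency has a sharp threshold at $\lambda=\log d/\log\log d$. Gradient boosting returns exactly the uniform density for its first $d^{1/(1+\lambda)-o(1)}$ splits, however large the sample. Repeating observations can therefore succeed where vastly more independent observations fail. Recentering the targets removes the barrier for every $M\geq2$.

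## 1 Introduction

Reducing a statistical problem to regression is attractive because good regression software already exists. Reisach et al. (2025) give such a reduction for conditional density estimation. For each observation $(X_i,Y_i)$, with $Y_i\in[0,1]$, they draw uniform auxiliary samples $Y'_{i1},\dots,Y'_{iM}$ and regress the kernel values $K_h(Y_i-Y'_{im})$ on $(X_i,Y'_{im})$. Their theory concerns the exact least-squares minimizer, whereas their tree-based implementation is greedy.

The difference matters because the regression function has an unusual shape. A conditional density integrates to one at every $x$, so no covariate has a main effect. If the response is marginally uniform, the auxiliary coordinate has none either. Every dependence of $Y$ on $X$, even a simple shift in location, then becomes a pure interaction like XOR. Can a greedy tree get started on such a task?

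**Contribution.** We show that it can, and that $M$ decides when. The rows belonging to one observation are dependent. This dependence inflates the random fluctuations of splits on the auxiliary coordinate and leaves those of covariate splits unchanged. The tree is thereby biased towards the split that reveals the signal.

Section 2 reviews related work. Section 3 states a sharp threshold for CART and a lower bound for gradient boosting. Section 4 draws the consequences for computing time and gives a simple remedy. Sections 5 and 6 discuss the results, and Appendices B and C contain the proofs.

## 2 Related Literature

We distinguish work on trees for conditional densities from work on greedy splitting in general.

**Tree-based conditional density estimation.** Kernel targets go back to Fan et al. (1996). Reisach et al. (2025) combine them with auxiliary samples and fit them with LightGBM (Ke et al., 2017), among other predictors. Their risk bound does not depend on $M$. Other methods use purpose-built splitting criteria (Gao and Hastie, 2022; Angelim and Leite, 2026). The latter authors also partition the joint space of $(x,y)$. They obtain consistency by adding exploratory splits or by assuming that the selected splits have enough population gain.

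**Theory of greedy splitting.** Consistency of CART (Breiman et al., 1984) in high dimensions is known under conditions that provide marginal signal (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Klusowski and Tian, 2024). The closest work to ours is Tan et al. (2024). For uniform binary covariates and independent rows, they prove that greedy trees and forests need $\exp(\Omega(d))$ samples when the regression function lacks a staircase structure, as pure interactions do.

Splits driven by noise are usually studied as a defect. They can favor particular variables (Strobl et al., 2007), including in longitudinal data (Loh and Zheng, 2013), and can harm pointwise accuracy (Cattaneo et al., 2022).

**Placing our contribution.** Our task has no marginal signal, so the positive results above do not apply. Its rows are dependent, and the conclusion of the negative result turns out to fail. We obtain a family of sharp exponents, with the exponent one of Tan et al. (2024) at the endpoint $M=1$. Our lower bound also covers trees fitted sequentially to residuals.

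We borrow from Tan et al. (2024) the idea of coupling a tree with a process that cannot see the signal. Our Gaussian estimates adapt the facet argument of Nazarov (2003), presented in detail by Chernozhukov et al. (2017) and used by Vijaykumar (2026) for a scale-free density bound. They also use the soft-maximum form of Lindeberg's method (Chatterjee, 2005).

## 3 Method

We first describe the estimator and the mechanism, and then state the theorems.

### 3.1 Overview

**Setting and objective.** Let $X$ be uniform on $\{-1,1\}^d$. Let $V$ be a continuous response transformed by its own marginal distribution function, so that $V$ is uniform on $[0,1]$. The first $s$ covariates are *relevant*. The others are *irrelevant*, meaning jointly independent of $O=(X^{(1)},\dots,X^{(s)},V)$. We estimate the conditional density $f^\star(\cdot|x)$ of $V$ from $n$ independent observations.

The law of $O$ is fixed. All limits are taken as $d\to\infty$, and $n$ and the tuning parameters may depend on $d$. We write $\ell=\log(nd)$. We let $Q^\star$ be the uniform law on $\{-1,1\}^d\times[0,1]$ and $\|\cdot\|$ its $L^2$ norm.

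Fix a bounded probability density $K$ supported on $[-1,1]$. Put $K_h(u)=K(u/h)/h$, and let $K_h^\circ(u)=\sum_{k\in\mathbb Z}K_h(u+k)$ be its periodic version. The regression data are the $nM$ *rows* $(X_i,Y'_{im},Z_{im})$, where the $Y'_{im}$ are i.i.d. uniform and independent of the observations.

**Assumption 1.**

1. The responses are either $Y_i=V_i$ or the normalized ranks $Y_i=\operatorname{rank}(V_i)/(n+1)$.
2. The bandwidth $h\le1/4$ is fixed or tends to zero, and $c\le Mh\le(\log d)^2$ for a constant $c>0$.
3. The targets are either $Z_{im}=K_h(Y_i-Y'_{im})$ with $h=O(n^{-1/2})$, or $Z_{im}=K^\circ_h(Y_i-Y'_{im})$.

Ranks can be computed for every continuous response. The first choice of targets is that of Reisach et al. (2025). The second corrects its loss of mass at the boundary.

**Trees and boosting.** A node can be split on a covariate or on the auxiliary coordinate. We call the latter a *cut*. As in histogram-based software, cuts are made at $t\in\{1/B,\dots,(B-1)/B\}$, for a fixed number $B\geq2$ of bins.

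Among splits that leave rows in both children, CART takes the one with the largest *gain*, that is, decrease in the sum of squares. Ties go to cuts first and then to the smallest index. The tree is grown to depth $D$, and leaves predict their mean target.

Gradient boosting (Friedman, 2001) starts from the mean target. It repeatedly fits a greedy tree of depth at most $D$ to the residuals and adds it with a prescribed learning rate in $(0,1]$. The nodes to be split may be chosen by any rule based on the positions, sizes and best gains of the existing nodes. This includes depth-wise and best-first growth. The procedure has *budget* $S$ if it never creates more than $S$ nodes in total.

Let $f_h^\star(y|x)=\mathbb E[K_h^\circ(V-y)\mid X=x]$. The function that these trees aim at is $\bar f$, the average over bins of $f_h^\star$ if $h$ is fixed and of $f^\star$ if $h\to0$. It is arbitrarily close to $f^\star$ in $L^2(Q^\star)$ for small $h$ and large $B$. A split is *informative* if $\bar f$ has different $Q^\star$-means on its two children. Both marginals of $\bar f$ equal one, so no split of the root is informative.

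**Key idea.** Let $\psi_t(y)=(\mathbf 1\{y<t\}-t)/\sqrt{t(1-t)}$ on $[0,1)$, extended periodically. Define

$$
\kappa=\int_0^1(K_h^\circ-1)^2,\qquad
\lambda_t=\frac{M-1}{\kappa}\int_0^1(K_h*\psi_t)^2,\qquad
\lambda=\max_t\lambda_t .
\tag{1}
$$

As $h\to0$, we have $\lambda=(1+o(1))(M-1)h/\int K^2$.

The following heuristic explains the theorems. At a node reached by irrelevant splits, the gain of a covariate behaves like $\kappa\chi_1^2$. The gain of the cut at $t$ behaves like $\kappa(1+\lambda_t)\chi_1^2$, because all $M$ rows of an observation reflect the side of $t$ on which its response lies. The best covariate gains about $2\kappa\log d$. A cut should therefore win about once in every $d^{1/(1+\lambda)}$ nodes.

**Illustration.** For a truncated Gaussian kernel with standard deviation $0.01$, the value $M=100$ used by Reisach et al. (2025) gives $\lambda\approx3.5$. The exponent $1/(1+\lambda)$ is then about $0.22$. It is about $0.76$ for $M=10$, and equals $1$ for $M=1$.

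### 3.2 Theoretical Main Result

Call a split *useful* if it is a cut or a split on a relevant covariate. Our positive results require that one useful split is enough to get the tree started.

**Assumption 2.** Apply one useful split to the root, followed by any sequence of informative splits. If $\bar f$ is not constant on a resulting box, then that box has an informative split.

This condition is generic. Every box other than the root that has a useful split has one that is informative for some function $1+x^{(j)}u(y)$, with $j\le s$ and $\int u=0$. Among binned functions with both marginals equal to one, the exceptions therefore lie in finitely many proper affine subspaces. For $s=1$ and small $h$, the condition holds whenever the two conditional distribution functions differ at every cut point. An example is the response $X^{(1)}+\mathcal N(0,1)$.

**Theorem 1 (Threshold for CART).** *Let Assumption 1 hold, let $D\to\infty$ with $n2^{-D}\geq\ell^{50}$, and let $\hat f$ be the CART estimator of depth $D$. Fix $\epsilon\in(0,1)$.*

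*(a) If $(1+\lambda)\log D\le(1-\epsilon)\log d$, then $\|\hat f-1\|\to0$ in probability. The same holds for every pruning of the tree.*

*(b) If $(1+\lambda)\log D\geq(1+\epsilon)\log d$ and Assumption 2 holds, then $\|\hat f-\bar f\|\to0$ in probability.*

The depth condition keeps the leaves polylogarithmically large. We have not optimized the powers of $\ell$. The condition forces $D\le\log_2n$, and it allows $D=\lfloor\frac12\log_2n\rfloor$ once $n\geq(\log d)^{101}$. For nonconstant $\bar f$ satisfying Assumption 2, we obtain the following picture.

| Regime | Consistency for $\bar f$ |
|---|---|
| $M$ and $h$ fixed | threshold at $\log n=d^{1/(1+\lambda)+o(1)}$ |
| $n=d^a$, for any fixed $a>0$ | threshold at $\lambda=(1+o(1))\log d/\log\log d$ |
| $Mh\gtrsim\log d$ | polylogarithmic $n$ suffices |

Take $Y_i=V_i$ and fix $h$. The law of a single row does not depend on $M$, and for $M=1$ the rows are independent. CART learns nothing from $\exp(d^{0.99})$ independent rows. Yet it is consistent on $d$ observations that are each used $\lceil\log d\rceil$ times.

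**Theorem 2 (Budget for boosting).** *Let Assumption 1 hold, let $S\to\infty$, and fix $\epsilon\in(0,1)$.*

*(a) Suppose that $(1+\lambda)\log S\le(1-\epsilon)\log d$ and $n2^{-D}\geq S^2\ell^{40}$. With probability tending to one, boosting with budget $S$ splits only on irrelevant covariates. Normalized to integrate to one, its output is then exactly the uniform density at every $x$.*

*(b) Suppose that $(1+\lambda)\log S\geq(1+\epsilon)\log d$, where $S=2^{D+1}-1$ and $n2^{-D}\geq\ell^{40}$, and that Assumption 2 holds. Let $\hat f$ be the single CART tree of depth $D$. There is a random subcube $C$, defined by irrelevant covariates alone, such that $\sup_{C\times[0,1]}|\hat f-\bar f|\to0$ in probability.*

Below the critical budget, no schedule touches the signal. Above it, one tree already contains a complete copy of $\bar f$.

## 4 Implementation

**Computing time.** Reisach et al. (2025) list the cost of a large $M$ as a limitation. The cost of a round does grow with $M$, but the total cost can fall. Take $n=d^2$, fixed $h$, depth $D=\lceil\log\log d\rceil$ and learning rate one. A round costs of order $nMdD$ operations.

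For fixed $M$, Theorem 2 shows that nothing is learned in $d^{1/(1+\lambda)-\epsilon}$ rounds. For $M=\lceil\log d\rceil$, Theorem 1 shows that the first round is consistent under Assumption 2. The additional auxiliary samples save a polynomial factor in $d$.

**Recentering.** Before the first cut, the covariates compete only through the Monte Carlo error in $\bar Z_i=M^{-1}\sum_mZ_{im}$. The within transformation from panel data analysis removes this error:

$$
\tilde Z_{im}=1+\frac{M}{M-1}\,(Z_{im}-\bar Z_i).
\tag{2}
$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $M\geq2$, $D\geq s+B$ and $n2^{-D}\geq\ell^{40}$. CART fitted to the targets (2) satisfies $\sup|\hat f-\bar f|\to0$ in probability.*

## 5 Discussion and Limitations

**Considerations for applying *condensité*.** The barrier requires a flat marginal. A response that is clearly nonuniform across bins gives the root an informative cut, and so can the boundary bias of an uncorrected kernel with a large bandwidth. Rank transformation and boundary correction look harmless, but they remove this help. Our results suggest combining them with (2). Reisach et al. (2025) use min-max scaling, so we do not claim to explain their experiments.

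**Limitations.** The results are asymptotic and assume independent binary covariates and a fixed number of bins. They do not cover fully grown trees or subsampling. Theorem 2 is sharp over the class of all schedules. A particular schedule, such as one of fixed depth, may need a larger budget, and we do not prove its consistency.

## 6 Conclusion

Auxiliary samples determine whether a greedy predictor finds the signal at all. For marginally uniform responses, their effect is captured by the single number $\lambda$, which is computable from $M$, the kernel and the bins. It sets the depth at which CART becomes consistent and the number of splits before which boosting learns nothing.

## References

- Angelim, F. and Leite, A. (2026). Partition Tree: Conditional density estimation over general outcome spaces. arXiv:2602.04042.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
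- Cattaneo, M., Klusowski, J. and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
- Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
- Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.
- Fan, J., Yao, Q. and Tong, H. (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika* 83.
- Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics* 29.
- Gao, Z. and Hastie, T. (2022). LinCDE: Conditional density estimation via Lindsey's method. *Journal of Machine Learning Research* 23.
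- Ke, G. et al. (2017). LightGBM: A highly efficient gradient boosting decision tree. *NeurIPS*.
- Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Loh, W.-Y. and Zheng, W. (2013). Regression trees for longitudinal and multiresponse data. *Annals of Applied Statistics* 7.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- Reisach, A. G., Collier, O., Luedtke, A. and Chambaz, A. (2025). Transforming conditional density estimation into a single nonparametric regression task. arXiv:2511.18530.
- Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures. *BMC Bioinformatics* 8.
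- Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. *COLT*.
- Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
- Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

## A Glossary

| Term | Meaning |
|---|---|
| whp | with probability tending to one |
| $\lesssim$, $\asymp$ | inequality or equality up to constant factors independent of $d$ |
| $X^{\mathrm{irr}}$ | the matrix of irrelevant covariates |
| cell of depth $k$ | a subcube $C$ fixing $k$ irrelevant covariates |
| $\sum_C$, $N_C$ | the sum over, and number of, indices $i$ with $X_i\in C$ |
| $n_C$, $n_0$ | $n2^{-k}$ for a cell of depth $k$ (with $n_\emptyset=0$), and $n2^{-D}$ |
| $\sigma_t^2$, $\sigma^2$ | $1+\lambda_t$ and $1+\lambda$ |
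| score | $\sqrt{\text{gain}/\kappa}$, set to zero for an unavailable split |

## B Proof of the Main Result

We first decouple the targets from the signal (B.1) and establish estimates that hold uniformly over cells (B.2). We then introduce a blind run of the algorithm and linearize its scores (B.3). We show that the actual run follows the blind one below the threshold (B.4) and leaves it above the threshold (B.5). Finally, we combine these parts (B.6). Throughout, $n_0\geq\ell^{40}$.

### B.1 Decoupling the targets from the signal

We have $\kappa\asymp1/h$. The integral $\int_0^1(K_h*\psi_t)^2$ is at most one. It is also bounded away from zero, because the first Fourier coefficient of $\psi_t$ is nonzero and that of $K_h^\circ$ has real part at least $\int K(u)\cos(\pi u/2)\,du>0$. Hence

$$
\sigma_t^2\asymp\sigma^2\asymp M/\kappa\asymp Mh,\qquad\sigma\lesssim\ell .
\tag{3}
$$

The offsets $U_{im}=Y_i-Y'_{im}\bmod1$ are i.i.d. uniform and independent of the observations. In particular, the periodic targets $Z^*_{im}=K_h^\circ(U_{im})$ are independent of the observations. The next lemma carries this over to both kinds of targets.

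**Lemma 1.** *After changing the targets on an event of vanishing probability, there exist a $\sigma$-field $\mathcal G\supset\sigma(X^{\mathrm{irr}},U)$, i.i.d. copies $O_i^*=(X_i^*,V_i^*)$ of $O$, and a random index set $J$ with the following properties.*

1. *The targets are $\mathcal G$-measurable functions of $(O_i)_i$ and $U$, and $0\le Z_{im}\le Z_{im}^*$.*
2. *The family $(O_i^*)_i$ is independent of $\mathcal G$.*
3. *The triple $((O_i)_i,(O_i^*)_i,J)$ is independent of $(X^{\mathrm{irr}},U)$, and $\mathbb E|J|\lesssim\sqrt n$.*
4. *For $i\notin J$, we have $O_i^*=O_i$ and $Z_{im}=Z^*_{im}$.*

*Proof.* For periodic targets take $\mathcal G=\sigma(X^{\mathrm{irr}},U)$, $O_i^*=O_i$ and $J=\emptyset$.

Otherwise put $\beta=h+n^{-1/2}$ and $J_1=\{i:V_i\notin[\beta,1-\beta]\}$. Add $J_1$ and $(O_i)_{i\in J_1}$ to $\mathcal G$. These determine the ranks, and hence the targets, of the observations in $J_1$. The number of $V_i$ in either end interval has mean $nh+\sqrt n$ and variance $O(\sqrt n)$, so it exceeds $(n+1)h$ whp. In that case $Y_i\in[h,1-h]$ and $Z_{im}=Z^*_{im}$ for all $i\notin J_1$. We redefine the targets so that this equality always holds.

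Let $J_2$ contain each index independently with probability $2\beta$. For $i\in J_2$, draw $O_i^*$ from the law of $O$ given $V\notin[\beta,1-\beta]$. For $i\in J_1\setminus J_2$, draw it from the law given $V\in[\beta,1-\beta]$. For all other $i$, put $O_i^*=O_i$. Given $\mathcal G$, these are i.i.d. copies of $O$. Take $J=J_1\cup J_2$. ∎

We summarize the rows of observation $i$ by

$$
r_i=\frac{\sum_m(Z_{im}-1)}{\sqrt{\kappa M}},\qquad
w_{it}=\frac{\sum_m\psi_t(Y'_{im})(Z_{im}-1)}{\sqrt{\kappa M}},\qquad
p_{it}=\frac1M\sum_m\psi_t(Y'_{im}).
$$

A star denotes the same quantity computed from $X_i^*$, $Z^*_{im}$ and $Y'^*_{im}=V_i^*-U_{im}\bmod1$.

The $r_i^*$ are i.i.d. with mean zero and variance one. Given $\mathcal G$, the $w_{it}^*$ and $p_{it}^*$ are centered and independent over $i$, since $V_i^*$ is uniform. The conditional variance $v_{it}=\mathbb E[(w^*_{it})^2\mid\mathcal G]$ depends only on $(U_{im})_m$. Expanding the square gives

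$$
\mathbb Ev_{it}=\frac{M\kappa+M(M-1)\int_0^1(K_h*\psi_t)^2}{\kappa M}=\sigma_t^2 .
$$

The summands of $r_i^*$ are $O((Mh)^{-1/2})=O(1)$. By Bernstein's inequality, $r_i^*$ is uniformly subexponential, and so is $\bar Z_i^*=1+\sqrt{\kappa/M}\,r_i^*$. Moreover, $-\sqrt{M/\kappa}\le r_i\le r_i^*$ and $|w^*_{it}|\lesssim\sigma(1+\bar Z_i^*)$. Thus, on a $\mathcal G$-measurable event that holds whp,

$$
\max_{i,t}\big(|r_i|+|r_i^*|+\bar Z_i^*+|w_{it}^*|/\sigma\big)\lesssim\ell .
\tag{4}
$$

To compare starred and unstarred quantities, put

$$
e_i=(1+\bar Z_i^*)\mathbf 1\{i\in J\}+\frac1M\sum_m(1+Z^*_{im}+\bar Z_i^*)\,\mathbf 1\{Y'_{im},Y'^*_{im}\text{ lie in different bins}\}.
$$

Then $e_i\lesssim\ell$ under (4). For $j\le s$,

$$
|r_i-r_i^*|+|w_{it}-w^*_{it}|+|(X_i^{(j)}-X_i^{*(j)})r_i|\lesssim\sigma e_i,\qquad
|p_{it}-p_{it}^*|+|X_i^{(j)}-X_i^{*(j)}|\lesssim e_i .
\tag{5}
$$

We claim that $\sum_ie_i=O_P(\sqrt n)$. The indices in $J$ contribute $O(\sqrt n)$ in expectation. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|Y_i-V_i|=O_P(n^{-1/2})$. Suppose this maximum is at most $L/\sqrt n$. For $i\notin J$, different bins then force $V_i-U_{im}\bmod 1$ to lie within $L/\sqrt n$ of a bin endpoint. Given $U$, this has probability at most $2BL/\sqrt n$. Markov's inequality proves the claim.

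### B.2 Uniform control over cells

There are at most $(2d+1)^{2D}=e^{O(\ell^2)}$ cells of depth at most $2D$. Let $(a_i)$ be independent of $X^{\mathrm{irr}}$. Bernstein's inequality, conditional on $(a_i)$, shows that whp all these cells satisfy

$$
\Big|\sum_Ca_i-\frac{n_C}n\sum_{i=1}^na_i\Big|\lesssim\ell\Big(\frac{n_C}n\sum_{i=1}^na_i^2\Big)^{1/2}+\ell^2\max_i|a_i| .
\tag{6}
$$

Consider the arrays $a_i=1$, $a_i=r_i^2$ and $a_i=v_{it}/\sigma_t^2$. By B.1, each is $O(\ell^2)$ whp and has average $1+O_P(\ell^2/\sqrt n)$. Also $\sum_ir_i=O_P(\sigma\sqrt n)$. Hence whp, for all cells $C,C'$ of depth at most $D$ and all irrelevant $j$ not fixed by $C$,

$$
\frac{\sum_{C\cap C'}a_i}{\sqrt{n_Cn_{C'}}}=\Sigma_{CC'}+O(\ell^{-10}),\qquad\text{where }\ \Sigma_{CC'}=\frac{n_{C\cap C'}}{\sqrt{n_Cn_{C'}}},
\tag{7}
$$

$$
\Big|\sum_Cr_i\Big|\le\ell^3\sqrt{n_C},\qquad\Big|\sum_CX_i^{(j)}\Big|\le\ell^2\sqrt{n_C}.
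\tag{8}
$$

Let $\Omega\in\mathcal G$ be the event on which (4), (7) and (8) hold. The matrix $\Sigma$ is the Gram matrix of the normalized cell indicators, so it is a correlation matrix.

We also apply (6) to the bounded, centered, i.i.d. variables $p_{it}$. Finally we apply it to $e_i$, for which it gives $\sum_Ce_i\lesssim(n_C/n)\sum_ie_i+\ell^3$. Over cells of depth at most $D$, we obtain

$$
\max_C\frac{|\sum_Cp_{it}|}{\sqrt{n_C}}\le\ell^2\ \text{ whp},\qquad\max_C\frac{\sum_Ce_i}{\sqrt{n_C}}=O_P(1).
\tag{9}
$$

**Lemma 2 (One useful split suffices).** *The following hold for the targets $Z$ and, if $M\geq2$, for the targets (2).*

*(a) Uniformly over boxes reachable in at most $D$ splits, the fraction of rows in the box is $1+o_P(1)$ times its $Q^\star$-measure. The mean target in the box is the $Q^\star$-mean of $\bar f$ plus $o_P(1)$.*

*(b) Under Assumption 2, the following holds whp. Whenever CART makes a useful split at a node $C\times[0,1]$, with $C$ a cell of depth at most $D-s-B$, the function $\bar f$ is constant on every leaf below that node.*

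*Proof.* For a bin $I$ and $x\in\{-1,1\}^s$, let

$$
a_i=\mathbf 1\{(X_i^{(1)},\dots,X_i^{(s)})=x\}\,\frac1M\sum_m\mathbf 1\{Y'_{im}\in I\}Z_{im}.
$$

Then $|a_i|\lesssim\ell$ whp and $|a_i-a_i^*|\lesssim e_i$. The $a_i^*$ are i.i.d. with bounded variance and mean $2^{-s}\int_If_h^\star(y|x)\,dy$. By (6), $n_C^{-1}\sum_Ca_i$ converges in probability to $2^{-s}\int_I\bar f(y|x)\,dy$, uniformly in $C$. Replacing $Z_{im}$ by one treats the row counts. Summing over $x$ and $I$ proves (a).

The same argument covers (2). Indeed, $\tilde Z^*_{im}=1+Z^*_{im}-(M-1)^{-1}\sum_{m'\ne m}Z^*_{im'}$, and the last average has mean one and is independent of $(O_i^*,U_{im})$.

By (a), the gain of a split divided by the number of rows in its node converges uniformly to its population value. There are finitely many such values, and the positive ones belong exactly to the informative splits. So whp CART takes an informative split whenever one exists. By Assumption 2, it keeps doing so below the given node until $\bar f$ is constant. Informative splits are useful, and a path contains at most $s+B-1$ useful splits. This proves (b). ∎

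### B.3 The blind run

The *blind run* is the same algorithm restricted to splits on irrelevant covariates. It is $\mathcal G$-measurable, and each of its nodes $v$ has the form $C_v\times[0,1]$ for a cell $C_v$. Let $\tau_v$ be its best score at $v$. The actual run agrees with the blind run as long as no useful split has score at least $\tau_v$ at a node $v$. For a single tree, this holds separately along each path.

Write the current fit of the blind run as $1+\sqrt{\kappa/M}\,g(x)$, and put $g_i=g(X_i)$. For a single tree we may take $g=0$, since gains do not change when a constant is subtracted. In the setting of Theorem 2(a), we claim that on $\Omega$, at every round,

$$
\sup|g|\lesssim\ell^3S/\sqrt{n_0}\le\ell^{-17}.
\tag{10}
$$

Count the initial constant as a one-leaf tree, and write $g=\sum_A\alpha_A\mathbf 1_A$ over the at most $S+1$ leaves created so far. Each round adds $\nu\in(0,1]$ times an orthogonal projection of the residual vector $(r_i-g_i)_i$. Since $\nu(2-\nu)\geq\nu^2$, the residual sum of squares falls by at least the squared norm of the added vector. Using (7) and (8),

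$$
\sum_A\alpha_A^2N_A\le\sum_ir_i^2-\sum_i(r_i-g_i)^2\le2\sum_ir_ig_i\lesssim\ell^3\sqrt S\Big(\sum_A\alpha_A^2N_A\Big)^{1/2}.
$$

Applying the Cauchy–Schwarz inequality to $\sum_A|\alpha_A|$ gives (10).

Consider a split encoded by a two-valued variable. Its gain is the squared inner product of the centered variable with the residuals, divided by the squared norm of the centered variable. At $C\times[0,1]$, the scores of a column of signs $\varepsilon$ and of the cut at $t$ are therefore

$$
\frac{|\sum_C(\varepsilon_i-\bar\varepsilon)(r_i-g_i)|}{\sqrt{N_C(1-\bar\varepsilon^2)}}
\qquad\text{and}\qquad
\frac{|\sum_Cw_{it}-\sum_Cp_{it}g_i-\bar p\sum_C(r_i-g_i)|}{\sqrt{N_C(1+O(\bar p))}} .
\tag{11}
$$

Here $\bar\varepsilon$ and $\bar p$ are the averages of $\varepsilon_i$ and $p_{it}$ in $C$. Define

$$
\xi_v(\varepsilon)=n_{C_v}^{-1/2}\sum_{C_v}\varepsilon_ir_i,\qquad\omega_{vt}=n_{C_v}^{-1/2}\sum_{C_v}w^*_{it}.
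$$

**Lemma 3 (Linearization).** *In the settings of Theorems 1 and 2, the following hold uniformly over the nodes of the blind run.*

*(a) Let $\varepsilon$ be a column of uniform signs independent of $\mathcal G$. On $\Omega$, with conditional probability at least $1-1/d$, its scores are $|\xi_v(\varepsilon)|+o(1)$.*

*(b) The scores of a relevant covariate $j$ are $|\xi_v(X^{*(j)})|+O_P(\sigma)$. The scores of the cut at $t$ are $|\omega_{vt}|+O_P(\sigma)$.*

*Proof.* There are at most $n$ nodes. Condition on $\mathcal G$ and apply Hoeffding's inequality. Outside an event of probability $6ne^{-\ell^2/2}\le1/d$, every node satisfies

$$
\Big|\sum_C\varepsilon_i\Big|+\Big|\sum_C\varepsilon_ir_i\Big|\lesssim\ell\sqrt{n_C},\qquad\Big|\sum_C\varepsilon_ig_i\Big|\lesssim\ell^{-16}\sqrt{n_C}.
$$

Moreover, $|\sum_C(r_i-g_i)|\lesssim\ell^{-17}n_C$ by (8) and (10). Substituting these bounds and (7) into (11) proves (a).

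Part (a) applies to $X^{*(j)}$. Replacing this column by $X^{(j)}$ changes the score by $O_P(\sigma)$, by (5) and (9).

For the cut, Hoeffding's inequality gives $|\omega_{vt}|\lesssim\sigma\ell^2$ and $\sum_Cp_{it}^*g_i=o(\sqrt{n_C})$ at all nodes whp. By (5) and (9), removing the stars changes the numerator in (11) by $O_P(\sigma\sqrt{n_C})$. Finally, $|\bar p|\lesssim\ell^2/\sqrt{n_C}$ whp, so the terms involving $\bar p$ are negligible. ∎

### B.4 Below the threshold

We treat two lists of at most $S$ nodes together. For Theorem 2(a), list all nodes of the blind run. For Theorem 1(a), list the blind path of a point $x$, put $S=D+1$, and halve $\epsilon$. By symmetry under sign changes, we may assume that all irrelevant coordinates of $x$ equal one. In both cases, for large $d$,

$$
\sigma^2\log S\le(1-\epsilon)\log d,\qquad n_0\geq S^2\ell^{40},\qquad S\to\infty .
\tag{12}
$$

**Proposition 2.** *Whp, no useful split has score at least $\tau_v$ at any listed node $v$.*

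*Proof.* **A fresh covariate rarely wins.** Append an independent column of uniform signs $\varepsilon$ to the $d-s$ irrelevant columns. These columns are i.i.d. and independent of the targets. Let $E_j$ be the event that column $j$ strictly exceeds the best score at some listed node of the blind run that omits column $j$. All the $E_j$ have the same probability.

If $E_j$ occurs, then $j$ is the best split at some listed node of the blind run that uses all columns. Otherwise the two runs would agree on the listed nodes, contradicting $E_j$. So at most $S$ of these events occur together, and each has probability at most $S/(d-s+1)$. Lemma 3(a) yields

$$
\mathbb P\big(\Omega\cap\{\exists v:|\xi_v(\varepsilon)|>\tau_v+1\}\big)\lesssim S/d .
\tag{13}
$$

**Passing to one Gaussian vector.** Condition on $\mathcal G$ and work on $\Omega$. Let $\Gamma$ be a centered Gaussian vector with covariance $(\Sigma_{C_vC_{v'}})$, indexed by the listed nodes. Each of the vectors

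$$
\xi(\varepsilon),\qquad\xi(X^{*(j)}),\qquad(\omega_{vt}/\sigma_t)_v
$$

has the form $\sum_i\theta_ib_i$. Here the $\theta_i$ are independent, centered and $O(\ell)$, and $b_i=(\mathbf 1\{X_i\in C_v\}/\sqrt{n_{C_v}})_v$. By (7), its covariance matrix is entrywise within $O(\ell^{-10})$ of that of $\Gamma$. Also

$$
\sum_i\|b_i\|_\infty^3\le\sum_vN_{C_v}n_{C_v}^{-3/2}\le2S/\sqrt{n_0}\le2\ell^{-20}.
$$

Thus Lemma 4 in Appendix C applies to each of these vectors.

Put $q=\mathbb P(\exists v:|\Gamma_v|\geq\tau_v+3\mid\mathcal G)$. Lemma 4 and (13) give $\mathbb E[q\mathbf 1_\Omega]\lesssim S/d$. So whp

$$
q\le S\log d/d\le d^{-\epsilon}\log d .
$$

Each $\Gamma_v$ is standard normal, so this forces $\min_v\tau_v\geq\sqrt{\epsilon\log d}$ for large $d$. By (12), $\sigma^2=o(\log d)$, and hence $\sigma=o(\min_v\tau_v)$.

**Dilating.** Let $\eta=\epsilon/8$, and fix one of the $s+B-1$ useful splits. Let $\zeta$ be the corresponding vector, either $\xi(X^{*(j)})$ or $(\omega_{vt}/\sigma_t)_v$. By Lemma 3(b), outside an event of vanishing probability, the split can reach $\tau_v$ only if $\sigma|\zeta_v|\geq(1-\eta)\tau_v$. By Lemma 4, the conditional probability that this happens for some $v$ is at most a constant times

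$$
\mathbb P\big(\exists v:\sigma|\Gamma_v|>(1-2\eta)(\tau_v+3)\mid\mathcal G\big)+S/d^2 .
$$

Lemma 5, with dilation factor $\sigma/(1-2\eta)$, bounds the first term by

$$
2eS\Big(\frac{\log d}d\Big)^{(1-2\eta)^2/\sigma^2}\le2e\exp\Big(-\big(\tfrac\epsilon2-o(1)\big)\frac{\log d}{\sigma^2}\Big)\to0 .
$$

The inequality uses (12) and $(1-2\eta)^2\geq1-\epsilon/2$. A union bound over the useful splits finishes the proof. ∎

### B.5 Above the threshold

Put $D'=D-s-B$.

**Proposition 3.** *In the setting of Theorem 1(b), the path of any given $x$ has a useful split at depth at most $D'$ whp, uniformly in $x$. In the setting of Theorem 2(b), some path has such a split whp.*

*Proof.* Uniformity in $x$ follows from sign symmetry. If $D'\geq d-s$, a path without useful splits exhausts the irrelevant covariates, and a useful split is then available whp by Lemma 2(a). So assume $D'<d-s$.

Choose $\eta>0$ with $(1-\eta)\sqrt{1+\epsilon}>1+\eta$, and an integer $k_0$ with $2^{-k_0}<\eta$. We select $R$ trial nodes of the blind tree.

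- For Theorem 1(b), take the nodes on the path of $x$ at depths $0,k_0,\dots,(R-1)k_0$, where $R=\lfloor D'/k_0\rfloor$.
- For Theorem 2(b), take all $R=2^{D'}$ nodes at depth $D'$.

In both cases $R\to\infty$ and $\sigma^2\log R\geq(1+\epsilon-o(1))\log d$.

**Most trial nodes have weak competitors.** Call a node *low* if $\tau_v\le(1+\eta)\sqrt{2\log d}$. On $\Omega$, equations (7), (8) and (11) bound the score of an irrelevant covariate $j$ by

$$
(1+o(1))\frac{|\sum_CX_i^{(j)}r_i|}{(\sum_Cr_i^2)^{1/2}}+o(1).
$$

Fix a position in the blind tree. If $j$ is the best split there, it was not used at any ancestor. The cell at that position is then the same as in the blind tree grown without column $j$. That tree and the $r_i$ are independent of column $j$. By Hoeffding's inequality and a union bound over $j$, the probability that $\Omega$ holds and the node is not low is at most

$$
2d\cdot d^{-(1+\eta/2)^2}\le2d^{-\eta}.
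$$

By Markov's inequality, whp at least half of the trial nodes are low. Which nodes are low is $\mathcal G$-measurable.

**A cut wins at some low node.** We use Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1). Let $W$ be a sum of independent centered variables bounded by $L$, with total variance $b^2$. Then

$$
\mathbb P(W>zb)\geq e^{-(1+\eta)z^2/2},
$$

provided that $z$ is large enough and $zL/b$ is small enough in terms of $\eta$.

Condition on $\mathcal G$ and work on $\Omega$. Choose $t$ with $\sigma_t=\sigma$. To each trial node $v$ attach a set $A_v$. In the second case, $A_v=C_v$. In the first case, $A_v$ is $C_v$ minus the cell $k_0$ levels further down the path. These sets are disjoint, so the sums $W_v=\sum_{A_v}w_{it}^*$ are independent.

By (7), $W_v$ has variance at least $(1-\eta)\sigma^2n_{C_v}$. Its summands are $O(\sigma\ell)$. Kolmogorov's inequality therefore applies with $z=\sqrt{2(1-\eta)\log R}$, and each of the two events

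$$
\pm W_v>(1-\eta)\sigma\sqrt{2n_{C_v}\log R}
$$

has probability at least $R^{-1+\eta^2}$.

Reveal the summands from the deepest cell upwards. When $W_v$ is revealed, the sum over $C_v\setminus A_v$ is already known, and one of the two events agrees with it in sign. Thus, with probability at least $1-(1-R^{-1+\eta^2})^{R/2}\to1$, some low node has

$$
|\omega_{vt}|\geq(1-\eta)\sigma\sqrt{2\log R}.
$$

Since $R\to\infty$, the error $O_P(\sigma)$ in Lemma 3(b) is negligible. The score of the cut at this node is at least $(1-\eta-o_P(1))\sqrt{2(1+\epsilon)\log d}$, which exceeds $\tau_v$ whp. The actual tree therefore makes a useful split at this node or at one of its ancestors. ∎

### B.6 Combining the Parts

*Proof of Theorem 1.* By Lemma 2(a), all node means are bounded by a constant whp. We may therefore ignore any random set of points $x$ whose measure tends to zero in probability.

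In case (a), Proposition 2 and Fubini's theorem show that all other points have paths without useful splits. Every node on such a path has mean $1+o_P(1)$, uniformly. This also covers every pruning.

In case (b), Proposition 3 shows that all other points meet their first useful split by depth $D'$. Lemma 2 gives $\hat f=\bar f+o_P(1)$ uniformly at these points. ∎

*Proof of Theorem 2.* In case (a), Proposition 2 shows that the actual and blind runs coincide whp. The fit then does not depend on $y$, and it is positive by (3) and (10). Its normalization is therefore one. Case (b) follows from Proposition 3 and Lemma 2. ∎

*Proof of Proposition 1.* The recentered targets of every observation average to one, so all covariate splits of the root have gain zero. Cuts are available whp and win ties, so the root is cut. Lemma 2 applies to the whole tree. ∎

## C Two Gaussian Inequalities

The first lemma compares small probabilities up to a constant factor.

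**Lemma 4.** *Let $\zeta=\sum_i\theta_ib_i$ have at most $S$ coordinates, where the $b_i$ are deterministic and the $\theta_i$ are independent, centered and bounded by $L$. Let $\Gamma$ be a centered Gaussian vector of the same dimension. Suppose that*

$$
\sum_i(\ell L\|b_i\|_\infty)^3\le1,\qquad\max_{v,v'}|\operatorname{Cov}(\zeta)_{vv'}-\operatorname{Cov}(\Gamma)_{vv'}|\le\ell^{-2}.
$$

*Then, for all thresholds $\tau_v$ and with an absolute implied constant,*

$$
\mathbb P(\exists v:|\zeta_v|\geq\tau_v)\lesssim\mathbb P(\exists v:|\Gamma_v|>\tau_v-2)+Se^{-2\ell}.
$$

*The same holds with $\zeta$ and $\Gamma$ exchanged.*

*Proof.* Put $H(z)=\sum_v\big(e^{\ell(z_v-\tau_v)}+e^{\ell(-z_v-\tau_v)}\big)$ and $\varphi=H/(1+H)$. Then

$$
\tfrac12\mathbf 1\{\exists v:|z_v|\geq\tau_v\}\le\varphi(z)\le\mathbf 1\{\exists v:|z_v|>\tau_v-2\}+2Se^{-2\ell}.
$$

It suffices to prove $\mathbb E\varphi(\zeta)\asymp\mathbb E\varphi(\Gamma)$.

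Directional derivatives satisfy $|\partial_b^kH|\le(\ell\|b\|_\infty)^kH$. The chain rule gives

$$
|\partial_b\varphi|\le\ell\|b\|_\infty\varphi,\qquad|\partial_b^3\varphi|\lesssim(\ell\|b\|_\infty)^3\varphi,\qquad\sum_{v,v'}|\partial_{vv'}\varphi|\le3\ell^2\varphi .
$$

In particular, $\varphi(z+ub)/\varphi(z)$ lies between $e^{-\ell\|b\|_\infty|u|}$ and $e^{\ell\|b\|_\infty|u|}$.

Let $\gamma_i$ be independent centered Gaussians with the variances of the $\theta_i$, and put $\delta_i=\ell L\|b_i\|_\infty\le1$. Taylor's formula gives

$$
|\mathbb E\varphi(z+\theta_ib_i)-\mathbb E\varphi(z+\gamma_ib_i)|\lesssim\delta_i^3\varphi(z).
$$

Both expectations are at least $\varphi(z)/e$ by Jensen's inequality. Each is therefore at most $1+O(\delta_i^3)$ times the other. Replacing the summands one at a time gives $\mathbb E\varphi(\zeta)\asymp\mathbb E\varphi(\Gamma')$, where $\Gamma'=\sum_i\gamma_ib_i$.

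Take $\Gamma$ and $\Gamma'$ independent, and let $\Psi(u)=\mathbb E\varphi(\sqrt u\,\Gamma+\sqrt{1-u}\,\Gamma')$. Gaussian integration by parts gives $|\Psi'|\le\frac32\Psi$. Hence $\Psi(0)\asymp\Psi(1)$. ∎

The second lemma bounds the effect of inflating a Gaussian vector, whatever its correlations and thresholds.

**Lemma 5.** *Let $\Gamma$ be a Gaussian vector with at most $S$ standard normal coordinates, and let $\tau_v>0$. Put $q(\rho)=\mathbb P(\exists v:|\Gamma_v|>\rho\tau_v)$. For every $a\geq1$,*

$$
q(1/a)\le2eS\Big(\frac{q(1)}{2eS}\Big)^{1/a^2}.
$$

*Proof.* We can write $1-q(\rho)$ as the standard Gaussian measure of $\rho A$, where $A$ is a polyhedron with at most $2S$ facets and with the origin in its interior. For a facet $F$ of $\rho A$, let $\delta_F$ be the distance from the origin to its hyperplane, and let $\mu_F$ be its Gaussian surface measure. The divergence theorem gives

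$$
-\rho q'(\rho)=\sum_F\delta_F\mu_F .
$$

Following Nazarov, consider the prism swept out by moving the relative interior of $F$ along its outward normal. These prisms are disjoint and lie outside $\rho A$. Their Gaussian measures $q_F$ therefore sum to at most $q(\rho)$. With $\phi$ and $\bar\Phi$ the standard normal density and tail,

$$
q_F=\mu_F\,\bar\Phi(\delta_F)/\phi(\delta_F),\qquad q_F\le\bar\Phi(\delta_F)\le e^{-\delta_F^2/2}.
$$

Mills' inequality $\delta\phi(\delta)/\bar\Phi(\delta)\le1+\delta^2$ now yields

$$
-\rho q'(\rho)\le\sum_Fq_F(1+\delta_F^2)\le2\sum_Fq_F\log\frac e{q_F}\le2q(\rho)\log\frac{2eS}{q(\rho)} .
$$

The last step uses that $u\mapsto u\log(e/u)$ is concave and increasing on $[0,1]$. It follows that $\rho^{-2}\log(2eS/q(\rho))$ is nonincreasing in $\rho$. Comparing $\rho=1/a$ with $\rho=1$ proves the lemma. ∎
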